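\documentclass[10pt,twocolumn,twoside]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\bf{Lemma}}
\newtheorem{cor}[theorem]{\bf{Corollary}}
\newtheorem{fact}[theorem]{\bf{Fact}}
\newtheorem{remark}[theorem]{\bf{Remark}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Scalar}{\textsc{Scalar}}
\newcommand{\Euclid}{\textsc{Euclid}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\Stage}{\textsc{Stage}}
\begin{document}

\title{Resilience and Accuracy in Arbitrary Norms for Vector\\ Consensus Built from Low-Dimensional Instances}
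\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how accurately agents can agree on a vector in $\R^d$ if they can run resilient consensus only in a lower dimension $k$. A smaller $k$ tolerates more Byzantine neighbors, but the agreed point may leave the convex hull of the normal agents' initial states. The error is its distance from this hull divided by the diameter of the hull, and we measure both in an arbitrary norm. Splitting the coordinates into blocks can give error of order $d/k$. For every norm and at most $n$ normal agents, we give an algorithm that uses polynomially many instances and has error $O(1+\log d/\log(2+k/\log n))$. In particular, error $O(\log d)$ is achievable on every synchronous $(2F+1)$-robust network with at most $F$ Byzantine neighbors per normal agent, when $n$ and $F$ are known. We then show that this trade-off is nearly optimal among schemes that use the instances as black boxes. For matrix states in the spectral norm, every such scheme with $m$ instances has error $\Omega(\log d/\log L)-1$, where $L=2+k+\ln(md)$, provided that $n\ge CL^5$ for an absolute constant $C$. Under this proviso, the bounds match up to constants for polynomially many instances when $k\ge\ln^2(nd)$. If the instances must run in parallel, the lower bound rises to $\Omega(d^{1/4}/L^3)-1$.
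\end{abstract}

%==================================================
\section{Introduction}
Suppose that the agents of a network must agree on a vector in $\R^d$ while some of them send arbitrary messages. Ideally, the common vector lies in the convex hull $\calC$ of the initial states of the normal agents. This is expensive, since even a complete network then needs more than $(d+1)F$ agents to withstand $F$ adversaries \cite{mendes}. The iterative algorithms for sparse networks need neighborhoods of a similar size \cite{vaidya,park,shabbir}. In contrast, the conditions for scalar consensus are mild and well understood \cite{leblanc}.

Abbas, Shabbir, Li, and Koutsoukos \cite{abbas} proposed to replace one $d$-dimensional problem by several problems of a lower dimension $k$. The network then has the resilience of dimension $k$, and the price is that the agreed point may lie outside $\calC$. They split the coordinates into blocks, bounded the Euclidean error in special cases, and asked for other ways to exploit this trade-off. For complete networks, relaxed notions of safety were studied by Xiang and Vaidya \cite{xiang}, and a constant Euclidean error is now known at optimal resilience \cite{cambus,milentijevic}. Those algorithms let each agent, or a server, see all the vectors, which a sparse network does not allow.

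The Euclidean norm is also not always the relevant one. Beliefs are compared in $\ell_1$, and covariance or gain matrices in the spectral norm. Converting a Euclidean guarantee to another norm can cost a factor $\sqrt d$. Thus, even a dimension-free Euclidean error leaves a polynomial dependence on $d$.

In this paper, we determine, up to a doubly logarithmic factor, what polynomially many low-dimensional instances can achieve in the worst $d$-dimensional norm, when the number of agents is large compared with $k$ and $\log d$. The answer is logarithmic in $d$. To reach it, the agents must use the results of earlier instances to decide what to submit to later ones. Our contributions are as follows.
\begin{itemize}
\item For every norm, we give an algorithm with polynomially many $k$-dimensional instances and error $O(1+\log d/\log(2+k/\log n))$ (Theorem~\ref{thm:upper}). With scalar instances, it runs on every $(2F+1)$-robust network, given $n$ and $F$ but not the topology (Corollary~\ref{cor:network}).
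\item For the spectral norm and sufficiently many agents, we prove a nearly matching lower bound. It covers every scheme that uses the instances as black boxes, including adaptive, nonlinear, and randomized ones (Theorem~\ref{thm:lower}). In the range of Corollary~\ref{cor:tight}, the optimal error is $\Theta(\log d/\log k)$ up to an additive constant.
\item In the same setting, we show that schemes whose instances run in parallel, as in \cite{abbas}, are exponentially less accurate when $k$ is small (Theorem~\ref{thm:parallel}).
\end{itemize}

That $\log d$ can replace $\sqrt d$ when a general norm is compared with the Euclidean one was discovered by Naor for embeddings on average \cite{naor}. Andoni et al.\ used this for nearest neighbor search \cite{annrw}. Those results suggested our upper bound, although its proof does not use them. The closest relative of our lower bounds is the statistical query bound for Schatten norms in \cite{lnrw}. Other borrowed ideas are credited where they appear.

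Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:schemes} describes consensus from low-dimensional instances. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:analysis} analyzes it and proves the lower bounds. Section~\ref{sec:ill} compares the bounds for matrix states, and Section~\ref{sec:con} lists what remains open.

%==================================================
\section{Preliminaries}
\label{sec:prelim}
Agents exchange messages in synchronous steps along the edges of a directed graph. We write $|\cdot|$ for the Euclidean norm, $\B$ for its unit ball, and $P_Q$ for the Euclidean projection onto a closed convex set $Q$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph*{Normal and Adversarial Agents}
There are at most $n\ge2$ \emph{normal} agents, which follow the algorithm. Normal agent $i$ has an initial state $x_i\in\R^d$, where $d\ge2$. The other agents are \emph{Byzantine} and may send anything to each neighbor. A graph is \emph{$s$-robust} if, of any two disjoint nonempty sets of agents, one contains an agent with at least $s$ in-neighbors outside that set \cite{leblanc}.

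\paragraph*{Accuracy in a Norm}
Fix a norm $\|\cdot\|$ on $\R^d$ with unit ball $\calK$, and a number $\kappa\ge2$ such that
\begin{equation}
\label{eq:kappa}
\|v\|\le|v|\le\kappa\|v\|\qquad\text{for all }v.
\end{equation}
By John's theorem \cite{john}, a linear change of coordinates achieves $\kappa\le\max\{2,\sqrt d\}$. Let $\calC$ be the convex hull of the normal initial states, and let $\mu$ be its diameter in $\|\cdot\|$. A point has \emph{error at most $\delta$} if it lies in $\calC+\delta\mu\calK$.

\paragraph*{Probabilistic Tools}
We use the following standard facts. Here $g$ is a standard Gaussian vector and $p\ge2$.
\begin{itemize}
\item[(T1)] If $f$ is $1$-Lipschitz, then $f(g)$ has variance at most $1$, and it exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ \cite{blm}.
\item[(T2)] Let $\Psi\le\sigma|\cdot|$ be a norm on $\R^M$, and let $G$ be a standard Gaussian $M\times d$ matrix. The expected maximum and the expected minimum of $\Psi(Gv)$ over $|v|=1$ are within $\sigma\sqrt d$ of $\E\Psi(g)$ \cite{gordon}. Also, $\sqrt M-\frac12\le\E|g|\le\sqrt M$.
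\item[(T3)] A function $f$ in the $\ell$th Wiener chaos satisfies $\|f\|_{L^p}\le(p-1)^{\ell/2}\|f\|_{L^2}$ \cite{janson}.
\item[(T4)] An average of $N$ independent variables in $[-1,1]$ differs from its mean by at most $2\sqrt{p/N}$ in $L^p$. This follows by integrating Hoeffding's inequality \cite{hoeffding}.
\end{itemize}

%==================================================
\section{Resilient Consensus from\\ Low-Dimensional Instances}
\label{sec:schemes}
We first recall the approach of \cite{abbas}. We then define the general class of algorithms to which it belongs.

\subsection{Resilient Bounded Consensus by Coordinate Blocks}
The \emph{resilient bounded consensus} problem of \cite{abbas} asks the normal agents to agree asymptotically while staying in a bounded convex region that contains $\calC$. Their algorithm, RBC, runs a centerpoint-based consensus algorithm \cite{park,shabbir} on each block of at most $k$ coordinates. Each block stays safe if less than a fraction $1/(k+1)$ of every normal agent's neighborhood is adversarial. Thus $k$ measures resilience, and $k=1$ is the most resilient choice.

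The region guaranteed by RBC is the product of the projections of $\calC$ onto the blocks, and it can be very large. For example, take the $\ell_1$ norm, let the initial states be the $d$ standard basis vectors, and let $k$ divide $d$. The product contains a point with a $1$ in every block, and this point has error at least $(d/k-1)/2$.

\subsection{General Schemes}
\begin{definition} (\emph{Instance})
In an \emph{instance} of dimension $k$ and precision $\eta\in[0,1]$, every normal agent submits a vector in $\R^k$ and receives a result. Each result lies in the convex hull of the normal submissions. Any two results differ by at most $\eta$ times the Euclidean diameter of this hull. Subject to these conditions, the adversary chooses the results. The instance is \emph{exact} if $\eta=0$.
\end{definition}

\begin{definition} (\emph{Scheme})
An \emph{$(m,k)$-scheme} runs $m$ instances of dimension at most $k$. Each submission of agent $i$ is a Borel function of $i$, $x_i$, its earlier results, and a shared random string. Its output is a Borel function of its results and the string. The scheme is \emph{parallel} if no submission depends on earlier results. It has \emph{error at most $\delta$} if, for all initial states, with probability at least $2/3$ over the string, every run with exact instances gives an output of error at most $\delta$.\footnote{The existence of a bad run is an analytic event, so it is measurable for the completed measures used below.}
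\end{definition}

An exact run is allowed at every precision, so lower bounds for exact runs hold for every $\eta$. Little is lost by forbidding the output to depend on $x_i$, because $d$ more scalar instances turn a common output into results. RBC is a parallel $(\lceil d/k\rceil,k)$-scheme.

Conditions under which a network supports $k$-dimensional instances are given in \cite{vaidya}. For $k=1$, we use the following variant of the trimming argument of \cite{leblanc}.

\begin{fact}
\label{fact:scalar}
Suppose that the graph is $(2F+1)$-robust, that each normal agent has at most $F$ Byzantine in-neighbors, and that $n$ and $F$ are known. Then a scalar instance of precision $\eta>0$ takes $O(n\log(2/\eta))$ steps.
\end{fact}
\begin{proof}
In one phase, agent $i$ sets $l_i$ and $u_i$ to its value and repeats the following $n$ times. It raises $u_i$ to the $(F+1)$th largest $u$-value received, if that is larger. It lowers $l_i$ in the symmetric way. Its new value is $(l_i+u_i)/2$. All these numbers stay in the range of the normal values.

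Let $z$ be the midpoint of this range. The sets of normal agents $\{l_i>z\}$ and $\{u_i<z\}$ are disjoint and never grow. While both are nonempty, an agent in one of them has $F+1$ normal in-neighbors outside it, and so leaves it. After $n$ steps one set is empty. Hence each phase multiplies the length of the range by at most $3/4$.
\end{proof}

%==================================================
\section{Resilient Bounded Consensus\\ in an Arbitrary Norm}
\label{sec:alg}
We write $\Scalar(s_i)$ for the result of a scalar instance to which agent $i$ submits $s_i$. We first build a Euclidean subroutine, and then use it repeatedly to handle the given norm.

\subsection{A Euclidean Subroutine}
Let $q=100nd$ and $M=wq$, and let $G_1,\dots,G_M$ be $k'\times d$ matrices known to all agents. We use one of two \emph{shapes}, $(w,k')=(1,k)$ or $(w,k')=(n,1)$. Write $Gv=(G_1v,\dots,G_Mv)$. For $u=(u_1,\dots,u_M)$, let $[u]_s$ be the root mean square of the $s$ largest numbers $|u_j|$. This is a norm, and
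$$[u]_M\le[u]_q\le\sqrt w\,[u]_M=|u|/\sqrt q.$$
Put $\Phi(u)=([u]_q^2+[u]_M^2)^{1/2}$.

In $\Euclid(v_i)$, agent $i$ submits $G_jv_i$ to instance $j$. From its results $z=(z_1,\dots,z_M)$, it computes
$$\hat v=\arg\min_v\Phi(Gv-z).$$
Using the largest of many Gaussian projections to avoid a factor $\sqrt{\log n}$ is an idea of Indyk \cite{indyk}. Gaussian embeddings into norms like $[\cdot]_q$ were studied in \cite{glsw}.

\begin{lemma}
\label{lem:euclid}
There is an absolute constant $\Gamma_0\ge2$ such that the following holds with
$$\Gamma=\min\big\{\Gamma_0,\;1+9\sqrt{\ln(en)/k}\big\}.$$
For one of the two shapes, with probability at least $1-2e^{-nd/2}$, standard Gaussian matrices $G_j$ satisfy (a) and (b) for all normal vectors $v_i$ and all runs.
\begin{itemize}
\item[(a)] $|\hat v-o|\le\Gamma\max_i|v_i-o|$ for every $o\in\R^d$.
\item[(b)] The points $\hat v$ of two normal agents differ by at most $C\sqrt{n\eta}\,\max_{i,i'}|v_i-v_{i'}|$.
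\end{itemize}
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_w$ be independent standard Gaussian vectors in $\R^{k'}$, and put
$$\alpha=\E\max_{j\le w}|g_j|-0.2,\quad \beta=\sqrt{k'}+\sqrt{2\ln(ewn)}+0.3.$$
Splitting the $M$ blocks into $q$ groups of size $w$ gives $\E[g]_q\ge\E\max_{j\le w}|g_j|$. Thus (T2) and (T1) show that, except with probability $e^{-nd/2}$,
\begin{equation}
\label{eq:low}
[Gv]_q\ge\alpha|v|\qquad\text{for all }v.
\end{equation}

Next, fix disjoint sets $I_1,\dots,I_n$ of blocks, of total size $q$. Let $G_{I_i}$ stack the matrices indexed by $I_i$. The function $(\sum_i\|G_{I_i}\|_{\rm op}^2)^{1/2}$ is $1$-Lipschitz. By (T1) and (T2), its mean is at most
$$\Big(\sum_i\big(\sqrt{|I_i|k'}+\sqrt d+1\big)^2\Big)^{1/2}\le\sqrt q\,(\sqrt{k'}+0.2).$$
There are at most $\binom Mq n^q\le(ewn)^q$ choices of the sets. By (T1), except with probability $e^{-nd/2}$, all these functions are at most $\beta\sqrt q$. Since $|z_j-G_jo|\le\max_i|G_j(v_i-o)|$, assigning each block to a maximizing agent gives
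\begin{equation}
\label{eq:up}
[z-Go]_q\le\beta\max_i|v_i-o|.
\end{equation}

For the first shape, $G(\hat v-o)$ is an orthogonal projection of $z-Go$. So (a) holds with the factor $\beta/\alpha$. As $\alpha\ge\sqrt k-0.7$, this is at most $1+9\sqrt{\ln(en)/k}$. For the second shape, minimality gives $\Phi(G(\hat v-o))\le2\Phi(z-Go)$. So (a) holds with the factor $2\sqrt2\beta/\alpha$. As $\alpha\ge c\sqrt{\ln(en)}$, this is at most a constant $\Gamma_0$. We use the shape with the smaller bound.

For (b), let $\Delta=\max_{i,i'}|v_i-v_{i'}|$, and let another agent have $z'$ and $\hat v'$. The argument for \eqref{eq:up} gives $\Phi(z-z')\le3\eta\beta\Delta$ and $\Phi(G\hat v-z)\le2\beta\Delta$. Minimality of $\hat v'$ gives $\Phi(G\hat v'-z)\le\Phi(G\hat v-z)+2\Phi(z-z')$. By strong convexity,
\begin{align*}
[G(\hat v'-\hat v)]_M^2&\le\Phi(G\hat v'-z)^2-\Phi(G\hat v-z)^2\\
&\le C\eta\beta^2\Delta^2.
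\end{align*}
Now use \eqref{eq:low}, $w\le n$, and $\beta/\alpha\le\Gamma_0$.
\end{proof}

We fix such matrices once, so the algorithm below is deterministic. Property (a) implies the relaxed ball validity of \cite{cambus}.

\subsection{The Algorithm}
One call of \Euclid{} has error at most $\Gamma\kappa$. To improve on this, the agents keep a common point $y$ with
\begin{equation}
\label{eq:inv}
y\in x_*+t\calK+R\B,
\end{equation}
where $x_*$ is some normal initial state. Each stage \emph{adds} $O(\mu)$ to $t$ and \emph{divides} $R$ by a fixed factor. Since $R$ starts at $O(\kappa\mu)$, we need only $O(\log\kappa)$ stages.

Within a stage, every agent projects $y$ onto a slightly larger copy of $t\calK$ centered at its own initial state. If some projection moves $y$ only a little, then \eqref{eq:inv} already holds with a smaller $R$ and a slightly larger $t$. If all projections move $y$ far, then they all lie close to one point in the Euclidean norm, and \Euclid{} brings $y$ closer to that point.

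Agents receive slightly different results, so they must not branch on them. We therefore choose among points $y_j$ with scores $\tau_j$ in a continuous way:
$$\Select_\sigma=\frac{\sum_j\omega_jy_j}{\sum_j\omega_j},\qquad
\omega_j=\max\{0,\;\sigma+\min_l\tau_l-\tau_j\}.$$
When $\sigma=0$, the points will coincide, and \Select{} returns that point. The parameters are
\begin{gather*}
\theta=\sqrt{1-\Gamma^{-4}},\qquad \rho=\sqrt\theta,\\
J=\left\lceil\frac{2\ln(1/\theta)}{\ln\Gamma}\right\rceil,\qquad
S=\left\lceil\frac{\ln(2\Gamma\kappa)}{\ln(1/\rho)}\right\rceil.
\end{gather*}
Since $\mu$ is unknown, Algorithm~\ref{algo} tries several guesses $D$ for it.

\begin{algorithm}
\caption{Bounded consensus in $\|\cdot\|$ for agent $i$}
\label{algo}
\begin{algorithmic}[1]
\State $y^0\gets\Euclid(x_i)$; \ $R_0\gets\Scalar(|y^0-x_i|)$
\For{$D=2^{-l}R_0$, $l=0,\dots,\lceil\log_2(\Gamma\kappa)\rceil$, in parallel}
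\State $y^D\gets y^0$
\For{$s=0,\dots,S-1$}
\State $y^D\gets\Stage(y^D,\,3sD,\,2\rho^sR_0,\,D)$
\EndFor
\EndFor
\State Score $y=y^0$ and each $y=y^D$ by $\Scalar(\|y-x_i\|)$
\State Output $\Select_\sigma$ of these points, with $\sigma=R_0/(\Gamma\kappa)$
\Statex
\Procedure{Stage}{$y,t,R,D$}
\State $Q_i\gets x_i+(t+D)\calK$; \ $Q_i'\gets x_i+(t+2D)\calK$
\State $y_0\gets y$
\For{$j=0,\dots,J$}
\State $\tau_j\gets\Scalar(|y_j-P_{Q_i'}(y_j)|)$
\State $y_{j+1}\gets P_{y+R\B}\big(\Euclid(P_{Q_i}(y_j))\big)$
\EndFor
\State \Return $\Select_\sigma$ of $(y_j,\tau_j)_{j\le J}$, $\sigma=\frac{\rho-\theta}{2}R$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The norm enters only through its values and through Euclidean projections onto multiples of $\calK$. Every local optimization is convex.

%==================================================
\section{Analysis of the Resilience-Accuracy Trade-off}
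\label{sec:analysis}
We begin with the accuracy of Algorithm~\ref{algo}, and then show that no scheme does much better.

\subsection{Accuracy of the Algorithm}
\begin{theorem}
\label{thm:upper}
For every norm satisfying \eqref{eq:kappa} and every $k\ge1$, Algorithm~\ref{algo} is a deterministic $(m,k)$-scheme with $m=O(n^2dk\log^2\kappa)$. Its instances run in $O(k\log\kappa)$ parallel batches. Let $0<\epsilon<1$ and $\eta\le(\epsilon/(nk\kappa))^C$. Then in every run, the normal outputs are within Euclidean distance $\epsilon\mu$ of each other, and each has error at most
\begin{equation}
\label{eq:main}
6S+5=O\left(1+\frac{\log\kappa}{\log(2+k/\log n)}\right).
\end{equation}
\end{theorem}

The main step is the following lemma. It follows the variables of one normal agent, and it allows for the fact that other agents hold slightly different copies of them. Put
$$\xi_0=\min\{\theta(\Gamma^{-3/2}-\Gamma^{-2}),\;(\rho-\theta)/4\}.$$

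\begin{lemma}
\label{lem:stage}
Suppose that \eqref{eq:inv} holds, $R>0$, and $D\ge\mu$. Suppose also that in $\Stage(y,t,R,D)$, every normal argument of \Scalar{} or \Euclid{} is within $\xi\le\xi_0R$ of its prescribed value. Then the returned point lies in
$$x_*+(t+3D)\calK+\rho R\B.$$
\end{lemma}
\begin{proof}
Choose $v\in x_*+t\calK$ with $|v-y|\le R$. Since $D\ge\mu$, we have
$$v\in Q_i\subseteq Q'_{i'}\subseteq x_*+(t+3D)\calK$$
for all normal $i$ and $i'$.

Assume that $\tau_j>\theta R+\xi$ for every $j\le J$. Then some $Q'_{i'}$ is at distance more than $\theta R$ from $y_j$, and hence so is every $Q_i$. In particular, $a_j:=|y_j-v|>\theta R$. If $a_j\le R$, the usual inequality for projections (see, e.g., \cite{nedic}) gives
$$|P_{Q_i}(y_j)-v|^2\le a_j^2-\theta^2R^2\le\Gamma^{-4}a_j^2$$
for every normal $i$. Projecting onto $y+R\B$ does not increase the distance to $v$. So Lemma~\ref{lem:euclid}(a) with $o=v$ yields
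$$a_{j+1}\le\Gamma(\Gamma^{-2}a_j+\xi)\le\Gamma^{-1/2}a_j.$$
By induction, $a_J\le\Gamma^{-J/2}R\le\theta R$, a contradiction.

Therefore every $y_j$ of positive weight has $\tau_j\le\theta R+\xi+\sigma$. Its distance from some normal $Q_i'$ is then at most $\theta R+2\xi+\sigma\le\rho R$. So it lies in the stated set, which is convex.
\end{proof}

\emph{Proof of Theorem~\ref{thm:upper}:}
We have $\theta^2\le\min\{1-\Gamma_0^{-4},4(\Gamma-1)\}$, which gives the estimate for $S$ in \eqref{eq:main}. We also have $\Gamma-1\ge c/\sqrt k$, so $J=O(k)$ and $\xi_0\ge c/k$. The counts of instances and batches follow. If $\mu=0$, every agent outputs the common initial state, so let $\mu>0$. Below, $\Lambda$ denotes any quantity bounded by a fixed power of $nk\kappa$.

\emph{Agreement.} By Lemma~\ref{lem:euclid}(a), each normal agent's $y^0$ is within $\Gamma\kappa\mu$ of every normal $x_i$. Hence $0\le R_0\le\Gamma\kappa\mu$. The iterates of a stage stay within $2R_0$ of its starting point, and $P_{Q_i}$ does not increase the distance to $x_i$. So the normal arguments of every call have diameter at most $\Lambda\mu$. By Lemma~\ref{lem:euclid}(b), the values that a call returns to two normal agents differ by at most $\zeta=\Lambda\sqrt\eta\,\mu$.

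The parameters $t,R,D,\sigma$ are multiples of $R_0$, so they differ by at most $\Lambda\zeta$. Projection onto a ball is $1$-Lipschitz in each of the point, the center, and the radius. In each use of \Select, the weights differ by at most $\Lambda\zeta$ and sum to at least $\sigma$, while the points have diameter at most $\Lambda\sigma$. So \Select{} adds at most $\Lambda\zeta$ to the largest discrepancy between corresponding points. This remains true if one agent has $\sigma=0$, since the other then has $\sigma\le\Lambda\zeta$. Each stage thus adds at most $\Lambda\zeta$. All corresponding variables, including the outputs, differ by at most $\Lambda\sqrt\eta\,\mu\le\epsilon\mu$.

\emph{Accuracy.} Follow the variables of one normal agent. In lines 1 and 8, every normal argument is within $\xi=\Lambda\sqrt\eta\,\mu$ of the value that these variables prescribe. The same holds in the stages with $D\ge\mu$, because scaling shows that
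$$|P_{t'\calK}(v)-P_{t\calK}(v)|\le2(1-t/t')|v|\quad\text{for }0\le t<t'.$$
Our choice of $\eta$ ensures $\xi\le\xi_0\mu/(\Gamma\kappa)\le\mu$.

Some normal initial state $x_*$ satisfies $|y^0-x_*|\le R_0+\xi$. If $R_0\le\mu$, then $\|y^0-x_*\|\le2\mu$. Otherwise, \eqref{eq:inv} holds for $y^0$ with $t=0$ and $R=2R_0$, and some guess satisfies $\mu\le D<2\mu$. Every stage has $R\ge\mu/(\Gamma\kappa)$, so Lemma~\ref{lem:stage} applies $S$ times. It gives
$$\|y^D-x_*\|\le3SD+2\rho^SR_0\le(6S+1)\mu.$$
In both cases, the smallest score in line 8 is at most $(6S+2)\mu+\xi$. In line 9, we have $\sigma\le\mu$. So every point of positive weight is within $(6S+3)\mu+2\xi$ of a normal initial state in $\|\cdot\|$. The claim follows because $\calC+(6S+5)\mu\calK$ is convex. \hfill$\blacksquare$

\begin{cor}
\label{cor:network}
Under the assumptions of Fact~\ref{fact:scalar}, for every norm on $\R^d$, the normal agents can agree asymptotically while always staying in $\calC+C(\log d)\mu\calK$. Messages contain $O(n^2d\log d)$ real numbers. For $0<\epsilon<1$, the states are within $\epsilon\mu$ of each other after $O(n\log d\,\log(nd/\epsilon))$ steps.
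\end{cor}
\begin{proof}
Use coordinates with $\kappa\le\max\{2,\sqrt d\}$. The agents keep their initial states while running Algorithm~\ref{algo} with $k=1$, until the outputs are within $\mu/\sqrt d$. They then move to their outputs and repeat the phases of Fact~\ref{fact:scalar} on each coordinate. This last part stays in a box of Euclidean diameter at most $\mu$.
\end{proof}

\subsection{A Lower Bound for All Schemes}
From now on, the states are real $r\times r$ matrices, $d=r^2$, and $\|\cdot\|$ is the spectral norm. We put
$$L=2+k+\ln(md).$$

\begin{theorem}
\label{thm:lower}
If $n\ge CL^5$, then every $(m,k)$-scheme has error at least
$$c\,\frac{\ln d}{\ln L}-1$$
in the spectral norm.
\end{theorem}

We construct a random cluster of states whose location has almost no effect on the average of any fixed bounded function. Let $b\ge9$ and $h\ge1$ be integers. Choose a uniformly random chain of subspaces
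$$V_0\subset V_1\subset\dots\subset V_{2h+1}=\R^{b^{2h+1}},\qquad\dim V_j=b^j.$$
The even members $W=(V_0,V_2,\dots,V_{2h})$ will locate the cluster. The odd members $U=(V_1,V_3,\dots,V_{2h-1})$ will determine the state of one agent.

\begin{lemma}
\label{lem:sampler}
For every Borel function $f$ with $|f|\le1$ and every integer $p\ge2$,
$$\big\|\E[f(U)\mid W]-\E f(U)\big\|_{L^p}\le17hp\,b^{-1/4}.$$
\end{lemma}
\begin{proof}
We treat a single pair of nested subspaces in each direction, and then combine the levels.

\emph{Step 1: conditioning on the larger subspace.}
Let $X\subset Y$ be a uniformly random pair with $\dim Y=(b+1)\dim X$, and let $|\phi|\le1$. Generate $Y$ as the span of $b+1$ independent uniform subspaces $X_l$ of dimension $\dim X$. Each pair $(X_l,Y)$ has the law of $(X,Y)$. So $\E[\phi(X)\mid Y]$ is a conditional expectation of the average of the $\phi(X_l)$, as in Hoeffding's treatment of $U$-statistics \cite{hoeffding}. By (T4),
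\begin{equation}
\label{eq:down}
\|\E[\phi(X)\mid Y]-\E\phi\|_{L^p}\le2\sqrt{p/b}.
\end{equation}

\emph{Step 2: moments of a random projection.}
Let $\Pi$ be the projection onto a uniform $a$-dimensional subspace of $\R^{ab}$. Put $\lambda_\ell=\|\E\,\Pi^{\otimes\ell}\|_{\rm op}$, which is nonincreasing in $\ell$. We claim that
\begin{equation}
\label{eq:lambda}
\lambda_\ell\le(4\ell/\sqrt b)^\ell.
\end{equation}
Let $\Pi$ project onto the range of a standard Gaussian $ab\times a$ matrix $H$. The least singular value $s$ of $H$ is independent of $\Pi$, and $\E s\ge\sqrt{ab}/2$ by (T2). Since $s^2\Pi\preceq HH^T$, Jensen's inequality gives
$$(ab/4)^\ell\,\E\,\Pi^{\otimes\ell}\preceq\E(HH^T)^{\otimes\ell}.$$
The entries of the right side are
$$\sum_{j_1,\dots,j_\ell=1}^a\E\prod_{t=1}^\ell H_{i_tj_t}H_{i'_tj_t}.$$
Wick's formula expands this into $(2\ell-1)!!\le\ell^\ell$ terms, one for each matching of the $2\ell$ factors. Suppose that a matching has $u\le\ell/2$ pairs among the factors $H_{i_tj_t}$. It then also has $u$ pairs among the factors $H_{i'_tj_t}$. Its constraints on the indices $i,i'$ define a $0$-$1$ matrix of operator norm $(ab)^u$. Its constraints on the indices $j$ leave at most $a^{\ell-u}$ choices. So each term has norm at most $a^\ell b^{\ell/2}$, and \eqref{eq:lambda} follows.

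\emph{Step 3: conditioning on the smaller subspace.}
Let $X\subset Y\subset\R^N$ be a uniformly random pair with dimensions $a$ and $ab$, and let $|\phi|\le1$. We claim that
\begin{equation}
\label{eq:upstep}
\|\E[\phi(Y)\mid X]-\E\phi\|_{L^p}\le15p\,b^{-1/4}.
\end{equation}
We combine hypercontractivity with the decay \eqref{eq:lambda}, following the strategy of Klartag and Regev for the sphere \cite{klartag}.

Generate $Y$ as the column span of a standard Gaussian $N\times ab$ matrix, and $X$ as the span of its first $a$ columns. The $\ell$th chaos component of $\phi(Y)$ corresponds isometrically to a symmetric tensor $T_\ell\in(\R^N\otimes\R^{ab})^{\otimes\ell}$, with $\sum_\ell|T_\ell|^2\le1$. Multiplying the matrix on the right by an orthogonal $O$ preserves $Y$. Hence $(I\otimes O)^{\otimes\ell}T_\ell=T_\ell$.

Conditioning on the first $a$ columns gives $\E[\phi(Y)\mid X]$. It applies $(I\otimes\Pi_0)^{\otimes\ell}$ to $T_\ell$, where $\Pi_0$ projects onto the first $a$ coordinates. By invariance, the $\ell$th component $\psi_\ell$ of $\E[\phi(Y)\mid X]$ satisfies
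$$\|\psi_\ell\|_{L^2}^2=\big\langle T_\ell,\E(I\otimes\Pi)^{\otimes\ell}\,T_\ell\big\rangle\le\lambda_\ell|T_\ell|^2.$$

Put $\gamma=\sqrt8\,p\,b^{-1/4}$. We may assume $\gamma\le1/2$, since otherwise \eqref{eq:upstep} is trivial. Let $\psi'=\sum_{1\le\ell\le p}\psi_\ell$ and $\psi''=\sum_{\ell>p}\psi_\ell$. By (T3) and \eqref{eq:lambda},
$$\|\psi'\|_{L^{2p}}\le\sum_{\ell\ge1}\gamma^\ell\le2\gamma,\qquad
\|\psi''\|_{L^2}\le\lambda_p^{1/2}\le\gamma^p.$$
Since $|\psi'+\psi''|\le2$, we have $\|\psi''\|_{L^{2p}}\le3$. By Cauchy--Schwarz,
$$\E|\psi''|^p\le\|\psi''\|_{L^2}\|\psi''\|_{L^{2p-2}}^{p-1}\le(3\gamma)^p.$$
Thus $\|\psi'+\psi''\|_{L^p}\le5\gamma$, which proves \eqref{eq:upstep}.

\emph{Step 4: the whole chain.}
For $1\le j\le h$, let
$$f_j=\E[f\mid V_{2j-1},V_{2j+1},\dots,V_{2h-1}],$$
and let $f_{h+1}=\E f$. Let $\calF_j$ be generated by all $V_l$ with $l\ge2j+1$. Given $\calF_j$, the lower part of the chain is uniform in $V_{2j+1}$. In particular, $\E[f_j\mid\calF_j]=f_{j+1}$. Put
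\begin{align*}
A_j&=\E[f_j\mid V_{2j-2},V_{2j},\calF_j],\\
A_j'&=\E[f_j\mid V_{2j-2},\calF_j].
\end{align*}
Given $W$ and $\calF_j$, the space $V_{2j-1}$ is uniform between $V_{2j-2}$ and $V_{2j}$. So $\E[f_j\mid W]=\E[A_j\mid W]$, and telescoping gives
$$\E[f\mid W]-\E f=\sum_{j=1}^h\E\big[(A_j-A_j')+(A_j'-f_{j+1})\mid W\big].$$
Condition on $V_{2j-2}$ and $\calF_j$, and work in the orthogonal complement of $V_{2j-2}$ in $V_{2j+1}$. There, $V_{2j}$ and $V_{2j-1}$ have dimension ratio $(b^2-1)/(b-1)=b+1$. Thus \eqref{eq:down} bounds $A_j-A_j'$. Conditioning on $\calF_j$ alone, \eqref{eq:upstep} bounds $A_j'-f_{j+1}$. Conditional expectation contracts $L^p$, so the lemma follows.
\end{proof}

The next lemma shows that a few averages are enough to certify that a fixed point is a legal result of an instance. It uses Forster's normalization on a suitable subspace, as in \cite{forster,dkt}.

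\begin{lemma}
\label{lem:cone}
For every probability measure $\nu$ on $\R^k$, there are a point $z$ and at most $2(k+1)^2$ Borel functions $\phi:\R^k\to[-1,1]$ with the following property. If points $s_1,\dots,s_n$ satisfy
$$\Big|\frac1n\sum_i\phi(s_i)-\int\phi\,d\nu\Big|\le\frac1{3(k+1)^2}$$
for all these $\phi$, then $z\in\mathrm{conv}\{s_1,\dots,s_n\}$.
\end{lemma}
\begin{proof}
Identify $s$ with $(s,1)\in\R^{k+1}$. Let $V$ be a nonzero subspace of least dimension with $\nu(V)\ge\dim V/(k+1)$. Every nonzero proper subspace $V'$ of $V$ then has $\nu(V')<\nu(V)\dim V'/\dim V$. Under this condition, \cite{blyz} gives an invertible linear map $A$ of $V$ for which the second moment matrix of $As/|As|$ on $V$ is a multiple of the identity. Put $u(s)=As/|As|$ for $s\in V$, and $u(s)=0$ otherwise. Taking traces gives
$$\int uu^T\,d\nu\succeq\frac{I_V}{k+1}.$$
The functions $\phi$ are the entries of $u$ and $uu^T$ in an orthonormal basis of $V$. Let $\bar u=\int u\,d\nu$. The last coordinate of $A^{-1}\bar u$ is positive, so $A^{-1}\bar u$ is a positive multiple of some $(z,1)$. This defines $z$.

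Let $v\in V$ be a unit vector with $\langle v,u(s_i)\rangle\ge0$ for all $i$. Then $\langle v,u(s_i)\rangle\ge\langle v,u(s_i)\rangle^2$. Average over $i$, and replace each of the two averages by its integral. Each replacement costs at most $1/(3(k+1))$, so $\langle v,\bar u\rangle>0$. By Farkas' lemma, $\bar u$ is a nonnegative combination of the $u(s_i)$. Applying $A^{-1}$ shows that $(z,1)$ is a nonnegative combination of the $(s_i,1)$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:lower}:}
Let $p=\lceil\ln(20m(k+1)^2)\rceil=O(L)$ and $b=\lceil CL^{16}\rceil$. We show that the error is at least
$$\frac{\ln d}{8\ln b}-\frac34.$$
This is trivial if $r<b^3$. Otherwise, let $h\ge1$ be the largest integer with $b^{2h+1}\le r$. Then $h\le L$, and it suffices to show that the error is at least $h/2$.

Regard the chain as lying in $\R^r$. Draw $W$, and then draw $U_1,\dots,U_n$ independently from the law of $U$ given $W$. The initial state of agent $i$ is
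$$x_i=x(U_i),\qquad x(U)=\sum_{j=1}^hP_{V_{2j-1}}.$$
The difference $x(U)-\sum_{j=1}^hP_{V_{2j-2}}$ is a sum of projections onto mutually orthogonal subspaces, so it is a projection. Two orthogonal projections are at distance at most $1$. Hence $\mu\le1$.

Fix the random string. We define results $z_1,\dots,z_m$ that do not depend on the initial states. Once $z_1,\dots,z_{l-1}$ are fixed, agent $i$ submits a fixed function $s_i(U_i)$ to instance $l$. Let $\nu$ be the law of $s_i(U)$ for a uniformly random $i$. Take $z_l$ from Lemma~\ref{lem:cone}.

For each function $\phi$ of that lemma, apply (T4) given $W$. Then apply Lemma~\ref{lem:sampler} to $f=\frac1n\sum_i\phi\circ s_i$. This gives
\begin{align*}
\Big\|\frac1n\sum_i\phi(s_i(U_i))-\int\phi\,d\nu\Big\|_{L^p}
&\le2\sqrt{\frac pn}+\frac{17hp}{b^{1/4}}\\
&\le\frac1{3e(k+1)^2},
\end{align*}
by the lower bounds on $n$ and $b$. By Markov's inequality, each condition of Lemma~\ref{lem:cone} fails with probability at most $e^{-p}$. So with probability at least $0.9$, the results $z_1,\dots,z_m$ form a legal run. Its output $y$ is a fixed matrix.

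Let $v$ be a uniform unit vector in $V_0$. Let $v'$ be a uniform unit vector in the orthogonal complement of $V_{2h}$ in $V_{2h+1}$. Every $x\in\calC$ has $v^Txv=h$ and $v'^Txv'=0$. So if $y$ has error less than $h/2$, then
$$v^Tyv>h/2\qquad\text{and}\qquad v'^Tyv'<h/2.$$
But $v$ and $v'$ have the same distribution. Hence one of these two events has probability at most $1/2$.

For every string, therefore, with probability at least $0.4$ over the initial states, some run has error at least $h/2$. By averaging, there are initial states for which this happens with probability at least $0.4>1/3$ over the string. \hfill$\blacksquare$

Let $\delta^*$ be the infimum of the errors of $(m,k)$-schemes for $n$ normal agents, in the worst norm on $\R^d$.

\begin{cor}
\label{cor:tight}
Suppose that $m\ge Cn^2dk\ln^2d$ and $n\ge CL^5$.
\begin{itemize}
\item[(a)] If $k\ge\ln^2(nd)$ and $k\ge\ln m$, then
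$$1+\delta^*=\Theta\left(1+\frac{\log d}{\log k}\right).$$
\item[(b)] If $k=1$ and $m\le d^{O(1)}$, then as $d\to\infty$,
$$\Omega\left(\frac{\log d}{\log\log d}\right)\le\delta^*\le O(\log d).$$
\end{itemize}
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. In (a), we have $k/\ln n\ge\sqrt k$ and $L=O(k)$. If $d$ is not a square, take the maximum of the spectral norm on $\lfloor\sqrt d\rfloor^2$ coordinates and any norm on the others.
\end{proof}

\begin{remark}
\label{rem:scope}
Theorem~\ref{thm:lower} is a statement about cost. With $5^d$ scalar instances, one for each functional in a $\frac12$-net of the dual unit sphere, minimizing the largest residual gives error at most $4$ in every norm. The theorem shows that, for large $n$, constant error requires $k+\log m\ge d^{\Omega(1)}$. It concerns schemes only, and not algorithms that use further properties of a particular network.
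\end{remark}

\subsection{A Lower Bound for Parallel Schemes}
The spectral norm satisfies \eqref{eq:kappa} with $\kappa=\max\{2,\sqrt r\}$. So \Euclid{} alone is a parallel scheme with error $O(d^{1/4})$. For small $k$ and polynomial $m$, no parallel scheme is much better.

\begin{theorem}
\label{thm:parallel}
If $n\ge CL^5$, then every parallel $(m,k)$-scheme has error at least $c\,d^{1/4}/L^3-1$ in the spectral norm.
\end{theorem}
\begin{proof}
We may assume $L^3\le\sqrt r$. We hide a rank-one matrix in Gaussian noise, as in lower bounds for sketching \cite{liwoodruff}. Let $n_0=\lceil CL^5\rceil$ and $a=c/L^3$. For $i\le n_0$, put
$$x_i=o+\Delta+g_i,\qquad\Delta=a\,uv^T.$$
Here $u,v\in\R^r$ and $g_i\in\R^{r\times r}$ are standard Gaussian, $o$ is uniform in a large cube, and all are independent. The other agents have the state $x_1$. By (T1) and (T2), with probability at least $0.98$, we have $\|\Delta\|\ge car$ and $\|g_i\|\le C\sqrt r$ for all $i\le n_0$.

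Fix the string, and let $s_{l,i}(x_i)$ be the submission of agent $i$ to instance $l$. For a closed half-space $A\subset\R^k$, put
$$F_{l,A}(x)=\frac1{n_0}\sum_{i\le n_0}\Pr[s_{l,i}(x+g)\in A].$$
Its gradient is the average of $\E[1_A(s_{l,i}(x+g))\,g]$. By Cauchy--Schwarz, the gradient has length at most $1$. Likewise, $|\nabla F_{l,A}(x)-\nabla F_{l,A'}(x)|^2$ is at most the average probability of submitting a point of $A\triangle A'$.

Under any probability measure, the half-spaces of $\R^k$ have an $\varepsilon$-net in $L^1$ of size at most $(C/\varepsilon)^{Ck}$ \cite{haussler}. So for fixed $x$, the gradients over all $l$ and $A$ have a $(1/r)$-net of size $e^{O(L^2)}$. By (T3), $\|\langle Z,uv^T\rangle\|_{L^p}\le p$ whenever $|Z|\le1$. Take $p$ of order $L^2$ and use $\E|uv^T|\le r$. We obtain
$$\E\sup_{l,A}|\langle\nabla F_{l,A}(x),\Delta\rangle|\le CaL^2.$$
The supremum is always at most $|\Delta|$. As the cube grows, the total variation distance between $(o+t\Delta,\Delta)$ and $(o,\Delta)$ tends to zero, uniformly in $t\in[0,1]$. So for a large cube, chosen independently of the string, integrating over $t$ gives
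$$\E\sup_{l,A}|F_{l,A}(o+\Delta)-F_{l,A}(o)|\le2CaL^2.$$
By the choice of $a$, this supremum is at most $1/(2k+2)$ with probability at least $0.99$.

The centerpoint theorem \cite{rado} gives a point $z_l$, depending only on $o$, such that $F_{l,A}(o)\ge1/(k+1)$ whenever $z_l\in A$. These half-spaces then have $F_{l,A}(o+\Delta)\ge1/(2k+2)$. Now use the Vapnik--Chervonenkis inequality \cite{vc}, whose proof needs only independent samples. It shows that one of these half-spaces contains no submission with probability at most
$$Cm(2n_0+1)^{k+1}e^{-cn_0/k^2}\le0.01.$$
Otherwise, $z_1,\dots,z_m$ form a legal run, and its output $y$ depends only on $o$.

Since $\Delta$ is symmetric, $\|y-o-\Delta\|\ge\|\Delta\|$ with probability at least $1/2$. So with probability at least $0.46$, some run ends at distance at least $car-C\sqrt r$ from $\calC$, while $\mu\le2C\sqrt r$. Averaging over the string completes the proof.
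\end{proof}

%==================================================
\section{Illustration for Matrix States}
\label{sec:ill}
Consider $n=r$ normal agents with $r\times r$ states, where $r$ is large. If the initial states are the $r$ cyclic shift matrices, then $\mu\le2$ and $\calC$ lies in the unit ball of the spectral norm. Every entry takes both values $0$ and $1$. So the bounding box contains the all-ones matrix, whose norm is $r$.

In Algorithm~\ref{algo}, the projection $P_{Q_i}(y)$ simply clips the singular values of $y-x_i$ at $t+D$. Table~\ref{tab} compares the worst-case errors. Its entries are proved bounds and not simulations. We have not optimized the constants, and the constant in \eqref{eq:main} is large.

\begin{table}[h]
\centering
\caption{Error in the spectral norm with polynomially many instances. Here $0<\gamma\le1/6$ is fixed.}
\label{tab}
\begin{tabular}{lcc}
\toprule
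Scheme & Lower bound & Upper bound\\
\midrule
RBC, $k=1$ & $(r-1)/2$ & $r$\\
Best parallel, $k=1$ & $\Omega(\sqrt r/\log^3r)$ & $O(\sqrt r)$\\
Best, $k=1$ & $\Omega(\log r/\log\log r)$ & $O(\log r)$\\
Best, $k=\lceil r^\gamma\rceil$ & $c/\gamma-1$ & $C/\gamma$\\
\bottomrule
\end{tabular}
\end{table}

%==================================================
\section{Conclusion}
\label{sec:con}
A network that supports scalar resilient consensus also supports vector consensus with error $O(\log d)$ in every norm, using polynomially many instances. Giving up resilience by raising the dimension of the instances to $k$ helps only slowly. In the range of Corollary~\ref{cor:tight}(a), the optimal error is of order $\log d/\log k$, up to an additive constant, and the spectral norm is a worst case. For small $k$, the instances must be run adaptively to come anywhere near this bound.

Two questions remain open. For scalar instances, our bounds differ by a factor $\log\log d$. Moreover, our lower bounds treat the instances as black boxes. We do not know whether a general algorithm with polynomial communication can achieve constant error in every norm on every $(2F+1)$-robust network.

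%==================================================
\end{document}
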